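\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cause}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fk}{\bar F^{(k)}}

\begin{document}

\begin{center}
{\Large\sc Optimal rates for cause-specific tail indices in multi-state models with state-dependent censoring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the extreme value index attached to one cause of failure, for heavy-tailed lifetimes, when individuals move between finitely many observed states and their risk of being censored depends on the current state. We assume a Hall-type condition on the cause-specific tail, censoring hazards bounded on the logarithmic time scale, a positivity condition on the states and a minorization condition on the residual lifetime. With no Markov assumption, we determine the local minimax rate up to constants. It is attained by an estimator which uses the constants of the Hall condition, but neither the transition mechanism nor the censoring hazards. For an irreducible Markov chain with hazards proportional to $1/t$ and unequal censoring rates, the rate is computed from a Perron root. It has a phase transition, and it is slower by a power of $n$ than the number of exceedances suggests. In that model a weighted estimator is successively Gaussian, stable and inconsistent as its threshold rises. If the Markov property and a second order condition on the intensities may be assumed, a matrix version of the Hill estimator recovers the lost power of $n$ and is rate optimal.
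\end{abstract}

\section{Introduction}

In many lifetime studies, more is recorded than the time and the cause of failure. A patient alternates between remission and relapse, an insured person between activity and disability, a machine between normal and degraded operation. These intermediate states act on the risk of failure, and they often act on the risk of censoring too: a patient in relapse may be more likely to die, and also more likely to leave the study. The censoring time is then not independent of the lifetime. This paper asks how accurately the upper tail of the lifetime distribution, for a given cause, can be estimated in that situation.

We describe an individual by a right-continuous, piecewise constant process $(J_t)_{t\geq1}$, with history $(\cF_t)$. It moves in a set $E$ of $d$ transient states until it reaches one of $K$ absorbing states, the causes of failure. The absorption time $X$ is the lifetime and $\cause=J_X$ is the cause. Starting the clock at $1$ is harmless, since $[0,2]$ can be mapped onto $[1,2]$ without altering any tail. Each state $j\in E$ has its own cumulative censoring hazard $\Lambda_j$, which is continuous and unknown. Given the whole path $J$, the censoring time $C\in[1,\infty]$ satisfies
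\[
 \bP(C>t\mid J)=\frac1{W_t},\qquad
 W_t=\exp\Big(\sum_{j\in E}\int_1^t \bI_{J_{u-}=j}\,d\Lambda_j(u)\Big).
\]
For $n$ independent individuals we observe the path up to $Z=\min(X,C)$, the indicator $\delta=\bI_{X\leq C}$, and the mark $\xi$, equal to $\cause$ if $\delta=1$ and to $0$ otherwise. We write $\bar H(t)=\bP(Z>t)$. For a fixed cause $k$, the function
\[
 \Fk(t)=\bP(X>t,\ \cause=k)
\]
is supposed regularly varying with index $-\alpha$, and the target is $\alpha$, or equivalently $\gamma_k=1/\alpha$.

The case $d=1$ is the competing risks model of Worms and Worms (2018). They introduced a Hill-type Aalen--Johansen integral and proved its asymptotic normality, at the rate $(n\Fk(t)\bar G(t))^{1/2}$, when the censoring tail $\bar G$ is heavier than $\Fk$. For a single cause and independent censoring, see Beirlant et al.\ (2007), Einmahl et al.\ (2008), Worms and Worms (2014) and Bladt and Rodionov (2023); strong censoring is treated by Beirlant et al.\ (2019) and Necir et al.\ (2026). Stupfler (2016) allows a covariate fixed at the origin, and Bladt and Henningsen (2026) allow heteroscedastic data. Stupfler (2019) describes what happens to the usual estimators when $X$ and $C$ are linked by an extreme value copula. We know of no earlier rate or limit law for a tail index when censoring is driven by a process evolving along the life of the individual.

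The couples $(Z_i,\xi_i)$ alone do not identify $\alpha$ here (see Section 3). The classical remedy is to weight each observed failure by an estimate of $W_X$; see Robins and Rotnitzky (1992) and, for multi-state data, Datta and Satten (2002). Let $Y_j(u)$ be the number of individuals at risk in state $j$ just before $u$, and put
\[
 \widehat W_i=\prod_u\Big(1-\frac1{Y_{J_{i,u-}}(u)}\Big)^{-1},
\]
where $u$ runs over the times before $Z_i$ at which another individual is censored while in the same state as individual $i$. The mass $m(t)=\Fk(t)-\Fk(et)$ is then estimated by
\[
 \widehat m(t)=\frac1n\sum_{i=1}^n\widehat W_i\,\bI_{\xi_i=k}\,\bI_{t<Z_i\leq et}.
\]
For $d=1$ this is an increment of the Aalen--Johansen estimator.

When $d=1$, all individuals who exceed a threshold $t$ have the same weight $W_t$. When $d>1$, their weights may differ by powers of $t$, and the histories typical of long-lived individuals may be almost absent among those still observed. The number of exceedances then no longer measures the available information. Our main result, Theorem \ref{main}, identifies the quantity that does. Under the assumptions of Section 2.1, which do not include the Markov property, the local minimax rate is determined by a truncated mean of $W_t$. Theorems \ref{perron} and \ref{limits} compute this rate, and describe the limit laws of a weighted estimator, for irreducible chains with hazards proportional to $1/t$ and unequal censoring rates. Theorem \ref{markov} shows that, for these chains, knowing that the process is Markov with regular intensities improves the exponent of the optimal rate.

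Several ideas are borrowed. Our lower bounds bend a Pareto tail beyond a threshold, as in Hall and Welsh (1984); the new point is the choice of the histories which carry the modification. Estimating $\alpha$ from two consecutive logarithmic windows follows Carpentier and Kim (2015), and our selection rule is related to that of Lepski (1990). The three regimes of Theorem \ref{limits} are those known for sums of random exponentials (Bovier et al.\ 2002, Ben Arous et al.\ 2005), and the boundary of consistency corresponds to the entropy threshold of Chatterjee and Diaconis (2018) for importance sampling. A gap between Markov and non-Markov models is also known in off-policy evaluation (Liu et al.\ 2018, Kallus and Uehara 2020).

Section 2 contains the assumptions and the results, Section 3 an example and Section 4 some concluding comments. The proofs are in Section 5, and two technical lemmas are in the Appendix.

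\section{Assumptions and statement of the results}

\subsection{Arbitrary life histories}

For $\rho>0$ and $D\geq1$, we say that $H(\rho,D)$ holds if, for some $\alpha,c\in[1/D,D]$,
\[
 |\Fk(t)-ct^{-\alpha}|\leq D\,t^{-\alpha-\rho}\qquad(t\geq1).
\]
This condition bears on the marginal tail of cause $k$ only. We write $\theta=\alpha+\rho$, $\cA_t=\{X>t,\cause=k\}$ and $p_j(t)=\bP(Z\geq t,J_{t-}=j)$. The other assumptions are that, for some $D_0\geq 1$ and all $t$:
\begin{itemize}
\item[(A1)] $\sum_{j\in E}\big(\Lambda_j(et)-\Lambda_j(t)\big)\leq D_0$;
\item[(A2)] $p_j(t)\geq \bP(Z\geq t)/D_0$ for every $j\in E$;
\item[(A3)] for every $\cF_t$-measurable $V\geq0$ and every Borel function $g\geq0$,
\[
 \bE\big[V\,g(\log(X/t))\,\bI_{\cA_t}\big]\ \geq\ \frac1{D_0}\,\bE[V\,\bI_{\cA_t}]\int_1^\infty g(u)e^{-\alpha u}\,du .
\]
\end{itemize}
Assumption (A1) allows power-like censoring of any strength, without regular variation. By (A2), each state keeps a positive share of the risk set. By (A3), no history makes the residual lifetime for cause $k$ much lighter-tailed than it is in the population.

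The estimator fits a power law to as many consecutive windows as possible. Among the couples $(c,\alpha)\in[1/D,D]^2$, let $(\widehat c,\widehat\alpha)$ be one which satisfies
\begin{equation}\label{fit}
 \big|\widehat m(e^l)-c(1-e^{-\alpha})e^{-\alpha l}\big|\leq 3D\,e^{-(\alpha+\rho)l}
\end{equation}
for the longest initial run of integers $l=0,1,2,\ldots$ (take the lexicographically smallest such couple). The run is finite because $\widehat m$ eventually vanishes. The estimator depends only on the data, $\rho$ and $D$.

The rate is defined through
\[
 \Phi_n(t)=t^{\theta}\;\bE\Big[\min\Big(1,\frac{t^{\theta}W_t}{n}\Big)\bI_{\cA_t}\Big].
\]
This tends to $0$ as $n\to\infty$ for fixed $t$, and to $\infty$ as $t\to\infty$ for fixed $n$. Hence
\[
 t_n=\max\{t\in\{1,e,e^2,\ldots\}:\ \Phi_n(t)\leq1\},\qquad r_n=t_n^{-\rho}
\]
are well defined, and $t_n\to\infty$. Finally, let $\cN_n$ be the set of all laws $\bP'$ of the path which satisfy $H(\rho,D)$, with some index $\alpha(\bP')$, and such that $\frac12\bP\leq\bP'\leq2\bP$ on $\cF_{t_n}$. The censoring hazards are the same under $\bP'$ as under $\bP$.

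\begin{theo}\label{main}
Suppose that $\bP$ satisfies $H(\rho,D/2)$ and (A1)--(A3). There is a constant $M$ such that, for all large $n$:
\begin{itemize}
\item[(i)] for every $x>0$,\quad $\displaystyle\sup_{\bP'\in\cN_n}\bP'\big(|\widehat\alpha-\alpha(\bP')|>x\,r_n\big)\leq M/x$;
\item[(ii)] for every estimator $T_n$, even one using $\bP$ and the $\Lambda_j$,\quad $\displaystyle\sup_{\bP'\in\cN_n}\bP'\big(|T_n-\alpha(\bP')|\geq r_n/M\big)\geq1/4$.
\end{itemize}
\end{theo}

\begin{rmk}
For $d=1$ we have $W_t=1/\bar G(t)$ on $\cA_t$, and $r_n^{-2}\asymp n\Fk(t_n)\bar G(t_n)$. This is the rate of Worms and Worms (2018), with no restriction on the relative weight of the two tails. In this case (A2) is automatic, (A1) holds when $\bar G$ is regularly varying, and (A3) holds when cause $k$ has a sub-density bounded below by a multiple of $t^{-\alpha-1}$ on $[e,\infty)$.
\end{rmk}

\begin{rmk}
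Assumption (A2) and the finiteness of $E$ serve only to estimate the weights. If the weights are known and used in place of the $\widehat W_i$, the same proof applies to any covariate history $(\cF_t)$ and any continuous, nondecreasing, adapted $W$ with $W_1=1$ and $W_{et}\leq e^{D_0}W_t$.
\end{rmk}

The extreme quantile $x_p=\inf\{x:\Fk(x)\leq p\}$ is estimated by $\widehat x_p=(\widehat c/p)^{1/\widehat\alpha}$.

\begin{cor}\label{quant}
Under the assumptions of Theorem \ref{main}, if $0<p_n\leq\Fk(t_n)$, then
\[
 \log(\widehat x_{p_n}/x_{p_n})=O_{\bP}\Big(r_n\big(1+\log(\Fk(t_n)/p_n)\big)\Big).
\]
\end{cor}

\subsection{Hazards proportional to $1/t$}

We now evaluate $r_n$ when the true law is the following one.
\begin{itemize}
\item[(P)] The process $s\mapsto J_{e^s}$ is a homogeneous Markov chain with rates $a_{ij}$. Its sub-generator $A=(a_{ij})_{i,j\in E}$ is irreducible, cause $k$ can be reached, and the initial law $\mu$ charges every state of $E$. Moreover $\Lambda_j(t)=\beta_j\log t$, where the $\beta_j\geq0$ are not all equal.
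\end{itemize}
The lifetime then has a matrix-Pareto law (Albrecher and Bladt 2019). Let $B=\mathrm{diag}(\beta_j)$, and let $\lambda(q)$ be the Perron root of $A+qB$, that is, its eigenvalue of largest real part. The function $\lambda$ is strictly convex (Lemma \ref{local}). We have
\[
 \alpha=-\lambda(0),\qquad \bar H(t)\asymp t^{-\tau}\quad\mbox{with}\quad\tau=-\lambda(-1).
\]
Condition $H(\rho,D/2)$ holds, for $D$ large, whenever $\rho$ is smaller than the spectral gap of $A$. It holds for every $\rho$ if $\mu$ is a left Perron vector of $A$. Put
\[
 I(q)=q\lambda'(q)-\lambda(q),\qquad \kappa(q)=I(q)+\lambda'(q),\qquad \rho_*=I(1)-\alpha .
\]
The function $I$ increases on $[0,\infty)$ from $I(0)=\alpha$, so $\rho_*>0$. The function $\kappa$ increases on $[-1,\infty)$ from $\kappa(-1)=\tau$.

\begin{theo}\label{perron}
Assume (P) and $H(\rho,D/2)$. Then (A1)--(A3) hold. With
\[
 \zeta=\theta+\min_{0<q\leq1}\frac{\theta+\lambda(q)}q,
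\]
the rate in Theorem \ref{main} satisfies
\[
 r_n\asymp\begin{cases} n^{-\rho/\zeta} & \mbox{if }\rho\geq\rho_*,\\[2pt]
 n^{-\rho/\zeta}\,(\log n)^{-\rho/(2q\zeta)} & \mbox{if }\rho<\rho_*,\mbox{ where $q\in(0,1)$ solves }I(q)=\theta.\end{cases}
\]
In both cases $\zeta>2\rho+\tau$.
\end{theo}

Balancing the bias $t^{-\rho}$ against the inverse square root of the number $nt^{-\tau}$ of exceedances would give $n^{-\rho/(2\rho+\tau)}$. Over $\cN_n$, every estimator misses this rate by a power of $n$.

The next result concerns a deterministic threshold $t=t(n)$ and the estimator
\[
 \widehat\alpha(t)=\log\frac{\widehat m(t)}{\widehat m(et)}\qquad\mbox{of}\qquad\alpha(t)=\log\frac{m(t)}{m(et)}.
\]
Note that $\alpha(t)=\alpha+O(t^{-\rho})$ under $H(\rho,D)$.

\begin{theo}\label{limits}
Assume (P).
\begin{itemize}
\item[(a)] If $t\to\infty$ and $\liminf\log n/\log t>\kappa(1)$, then $\big(nt^{-2\alpha-\lambda(1)}\big)^{1/2}\big(\widehat\alpha(t)-\alpha(t)\big)$ converges to a nondegenerate centred normal law.
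\item[(b)] If $t=n^{1/\kappa(q)}$ with $0<q<1$, then $t^{I(q)-\alpha}(\log t)^{1/(2+2q)}\big(\widehat\alpha(t)-\alpha(t)\big)$ converges to a nondegenerate stable law of index $1+q$.
\item[(c)] If $t=n^{1/\kappa(q)}$ with $-1<q<0$, then $\widehat\alpha(t)$ converges in law to $\log(S_0/S_1)$, where $S_0,S_1$ are independent positive stable variables of index $1+q$.
\end{itemize}
\end{theo}

\begin{rmk}
In case (c) the estimator is inconsistent, although the expected number of observed failures from cause $k$ in each window is of order $n^{1-\tau/\kappa(q)}\to\infty$. For $d=1$, such polynomial growth is enough for the consistency of the estimator of Worms and Worms (2018, Proposition 1). Also, when $\rho<\rho_*$ we have $\zeta=\kappa(q)$, so that the exponent of the optimal threshold lies in the range (b).
\end{rmk}

\subsection{When the Markov property is assumed}

We now drop (P) and (A1)--(A3), and let the $\Lambda_j$ be arbitrary. We assume instead:
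\begin{itemize}
\item[(M)] $J$ is a Markov process whose initial law charges every state of $E$. For some constants $a_{ij}\geq 0$, its intensities satisfy
\begin{equation}\label{intens}
 |t\,h_{ij}(t)-a_{ij}|\leq D\,a_{ij}\,t^{-\rho}\qquad(t\geq1,\ i\in E,\ j\neq i).
\end{equation}
Every state of $E$ leads to $k$ in the graph $\{a_{ij}>0\}$.
\end{itemize}
Here $j$ may be a cause. A state which does not lead to $k$ can be declared absorbing without changing $\Fk$; in this way different causes may have different indices. Let $A=(a_{ij})_{i,j\in E}$, with $a_{ii}=-\sum_{j\neq i}a_{ij}$, and let $-\alpha$ be its Perron root. The matrix may be reducible. A communicating class is called critical if its diagonal block has Perron root $-\alpha$.

Choose a threshold $t_{n,i}$ for each state $i$. Let $N_{ij}$ be the number of observed transitions from $i$ to $j$ after $t_{n,i}$, and put
\[
 T_i=\int_{t_{n,i}}^\infty Y_i(u)\frac{du}u,\qquad v_{n,i}=\bE\,T_i,\qquad\widehat a_{ij}=\frac{N_{ij}}{T_i}\quad(0/0=0).
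\]
The \emph{matrix Hill estimator} $\widehat\alpha^{M}$ is minus the Perron root of the sub-generator built from the $\widehat a_{ij}$. For $d=1$, $1/\widehat\alpha^M$ is the estimator of Beirlant et al.\ (2007), with a deterministic threshold.

\begin{theo}\label{markov}
Assume (M).
\begin{itemize}
\item[(i)] $\Fk(t)\sim c\,(\log t)^\nu\,t^{-\alpha}$ for some $c>0$ and some integer $\nu\geq0$.
\item[(ii)] Suppose that there is a single critical class $S$. Let $\ell$ and $g$ be the left and right Perron vectors of its block, with $\sum_i\ell_ig_i=1$, and set $g_j=0$ for $j\notin S$. If $t_{n,i}\to\infty$ and $v_{n,i}\to\infty$ for all $i$, and $v_{n,i}t_{n,i}^{-2\rho}\to0$ for $i\in S$, then
\[
 \frac{\widehat\alpha^M-\alpha}{s_n}\stackrel d\longrightarrow N(0,1),\qquad s_n^2=\sum_{i\in S}\frac{\ell_i^2}{v_{n,i}}\sum_{j\neq i}a_{ij}(g_j-g_i)^2 .
\]
\item[(iii)] For any number of critical classes, choose the thresholds so that $v_{n,i}=t_{n,i}^{2\rho}$, and let $r_n^M$ be the largest $t_{n,i}^{-\rho}$ over the states of these classes. Then $\widehat\alpha^M-\alpha=O_\bP(r_n^M)$. Conversely, there are $\epsilon>0$ and laws $\bP_n'$ satisfying (M) with constant $2D$, with the same graph, initial law and censoring hazards, such that for $n$ large every estimator $T_n$ satisfies
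\[
 \max_{\bP'\in\{\bP,\bP'_n\}}\bP'\big(|T_n-\alpha(\bP')|\geq\epsilon\, r_n^M\big)\geq1/4 .
\]
\end{itemize}
\end{theo}

Part (i) is known for matrix-Pareto laws and is included to identify the target. Under (P) we have $v_{n,i}\asymp nt_{n,i}^{-\tau}$, so $r_n^M\asymp n^{-\rho/(2\rho+\tau)}$. By Theorem \ref{perron}, this is smaller than $r_n$ by a power of $n$.

\section{An example}

Take two states, healthy and ill. On the logarithmic time scale, let individuals switch between them at rate $1$, die at rates $1$ and $3$, and be censored at rates $0$ and $4$. Then
\[
 A=\begin{pmatrix}-2&1\\1&-4\end{pmatrix},\qquad\lambda(q)=2q-3+\sqrt{1+(1-2q)^2},
\]
so that $\alpha=3-\sqrt2\approx1.59$, $\tau=5-\sqrt{10}\approx1.84$ and $\rho_*=\sqrt2$.

Suppose first that the states are ignored, and that $\mu$ is the normalized left Perron vector of $A-B$. Then $\bP(Z>t,J_t=j)=\mu_jt^{-\tau}$. Hence $Z$ is Pareto and independent of $\xi$, and $\bP(\xi=0)=\bar\beta/\tau$ with $\bar\beta=\sum_j\mu_j\beta_j$. The same law of $(Z,\xi)$ arises from independent Pareto variables $X$ and $C$ of indices $\tau-\bar\beta$ and $\bar\beta$, with an independent cause. Every estimator of $\alpha$ based on the $(Z_i,\xi_i)$, and consistent in that model, therefore converges to $\tau-\bar\beta\approx1.28$ instead of $1.59$.

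Now use the states, and take $\rho=1$. Then $q\approx0.77$ and $\zeta\approx5.52$. The optimal exponent is $1/\zeta\approx0.181$ without the Markov assumption, and $1/(2+\tau)\approx0.261$ under (M).

\section{Conclusion}

Under the assumptions of Theorem \ref{main}, a cause-specific tail index remains estimable when the dependence between censoring and lifetime passes through observed states. The attainable precision is governed by the upper part of the distribution of the accumulated weights. The results also apply to the hypothetical removal of a competing cause whose hazard depends only on time and the current state: it suffices to count that cause as censoring. This supposes that the removal leaves the other transitions unchanged, which the data cannot confirm (Tsiatis 1975).

The results are asymptotic and we have not studied finite-sample behaviour. We have not treated adaptation to an unknown $\rho$, nor the boundary values $q=0$ and $q=1$ in Theorem \ref{limits}. Assumptions (A2) and (A3) may fail in progressive models, which are then covered by Theorem \ref{markov} only.

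\section{Proofs}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which do not depend on $n$, $t$ or $\bP'\in\cN_n$. We write $\cB_t=\{t<X\leq et,\cause=k\}$, and $\widetilde m(t)$ denotes $\widehat m(t)$ with the true weights $W_{i,X_i}$ in place of the $\widehat W_i$. Since $\bP(\delta=1\mid J)=1/W_X$, the variable $\widetilde m(t)$ has mean $m(t)$.

We start with a consequence of (A3). Let $f\geq0$ be nondecreasing and $t\leq t'$. Take $V=f(W_t)$ and $g(u)=\bI_{u>\log(t'/t)}$, and use $W_t\leq W_{t'}$. This gives
\begin{equation}\label{mono}
 \bE[f(W_t)\bI_{\cA_t}]\lesssim(t'/t)^\alpha\,\bE[f(W_{t'})\bI_{\cA_{t'}}].
\end{equation}
With $f(w)=\min(1,t'^{\theta}w/n)$ we obtain in particular
\begin{equation}\label{monoPhi}
 \Phi_n(t)\lesssim(t/t')^\rho\,\Phi_n(t').
\end{equation}

\subsection{Proof of Theorem \ref{main} (i) and of Corollary \ref{quant}}

Put $w_n=nt_n^{-\theta}$ and $l_n=\log t_n$. The inequality $\Phi_n(t_n)\leq1$ reads
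\begin{equation}\label{deftn}
 \bE[\min(1,W_{t_n}/w_n)\bI_{\cA_{t_n}}]\leq t_n^{-\theta}.
\end{equation}
By (\ref{mono}), it follows that
\begin{equation}\label{trunc}
 \bE[\min(1,W_t/w_n)\bI_{\cA_t}]\lesssim t^{-\alpha}r_n\qquad(1\leq t\leq t_n).
\end{equation}

\emph{Size of the risk set.} Let $\mathcal G=\cA_{t_n}\cap\{W_{t_n}\leq w_n\}$. By (\ref{deftn}), $\bP(\mathcal G)\geq\Fk(t_n)-t_n^{-\theta}\gtrsim t_n^{-\alpha}$ for $n$ large. The Cauchy--Schwarz inequality and (\ref{deftn}) give
\[
 \bP(\mathcal G)^2\leq\bE[W_{t_n}\bI_{\mathcal G}]\;\bE[W_{t_n}^{-1}\bI_{\mathcal G}]\leq w_nt_n^{-\theta}\,\bar H(t_n).
\]
Therefore
\begin{equation}\label{risk}
 n\bar H(t_n)\gtrsim r_n^{-2}.
\end{equation}

\emph{Error in one window.} Fix $\bP'\in\cN_n$ and mark its characteristics with a prime. Let $t\leq t_n/e$. On $\cB_t$ we have $W_X\leq e^{D_0}W_t$ by (A1). Split each summand of $\widetilde m(t)$ according to whether $W_t\leq w_n$ or not. Bound the first part in $L^2$ and the second in $L^1$:
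\[
 \bE'|\widetilde m(t)-m'(t)|\leq\Big(\frac1n\bE'[W_X\bI_{\cB_t}\bI_{W_t\leq w_n}]\Big)^{1/2}+2\,\bP'(\cB_t,\,W_t>w_n).
\]
The variables on the right are $\cF_{t_n}$-measurable, so $\bP'$ may be replaced by $2\bP$. By (\ref{trunc}) and $w_n/n=t_n^{-\alpha}r_n\leq t^{-\alpha}r_n$, both terms are $\lesssim t^{-\alpha}r_n$.

Since $p_j(u)=\bE[\bI_{J_{u-}=j}/W_u]$, assumption (A2) holds under $\bP'$ up to time $t_n$ with constant $4D_0$. Likewise $\bar H'(t_n)\geq\bar H(t_n)/2$. Lemma \ref{weights} and (\ref{risk}) then give $\bE'|\widehat m(t)-\widetilde m(t)|\lesssim m'(t)r_n\lesssim t^{-\alpha}r_n$.

Finally, $t_n^{-\alpha}\lesssim m(t_n/e)\leq2m'(t_n/e)\lesssim t_n^{-\alpha'}$, so $t^{-\alpha}\lesssim t^{-\alpha'}$ on $[1,t_n]$. We have proved that
\begin{equation}\label{window}
 \bE'|\widehat m(e^l)-m'(e^l)|\lesssim e^{-\alpha'l}\,r_n\qquad(0\leq l<l_n).
\end{equation}

\emph{The fitted couple.} For $0\leq L<l_n$, let $\Omega_L$ be the event that $|\widehat m(e^l)-m'(e^l)|\leq De^{-(\alpha'+\rho)l}$ for all $l\leq L$. By (\ref{window}) and Markov's inequality,
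\begin{equation}\label{omega}
 \bP'(\Omega_L^c)\lesssim r_n\sum_{l\leq L}e^{\rho l}\lesssim r_ne^{\rho L}.
\end{equation}
Condition $H(\rho,D)$ gives $|m'(e^l)-c'(1-e^{-\alpha'})e^{-\alpha'l}|\leq2De^{-(\alpha'+\rho)l}$. So on $\Omega_L$ the true couple $(c',\alpha')$ satisfies (\ref{fit}) for all $l\leq L$, and then so does $(\widehat c,\widehat\alpha)$.

If $L$ exceeds a constant depending on $\rho$ and $D$, any couple $(c,\alpha)$ with this property satisfies
\[
 \big|\log\widehat m(e^l)-\log\big(c(1-e^{-\alpha})\big)+\alpha l\big|\lesssim e^{-\rho L}\qquad(l=L-1,\,L).
\]
Comparing the two couples at these two values of $l$, we find that on $\Omega_L$
\begin{equation}\label{couple}
 |\widehat\alpha-\alpha'|+\big|\log(\widehat c\,e^{-\widehat\alpha L})-\log(c'e^{-\alpha'L})\big|\leq M_0\,e^{-\rho L}
\end{equation}
for a constant $M_0$. We take $M_0\geq D$ large enough for (\ref{couple}) to hold also for the finitely many smaller $L$, by compactness.

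For $x\geq M_0e^\rho$, let $L\geq0$ be the smallest integer such that $M_0e^{-\rho L}\leq xr_n$; then $L<l_n$. If $L=0$, the event $\{|\widehat\alpha-\alpha'|>xr_n\}$ is empty. Otherwise $r_ne^{\rho L}\leq M_0e^\rho/x$, and (\ref{omega}) and (\ref{couple}) give the bound in (i). For smaller $x$ that bound is trivial once $M$ is large.

For the corollary, take $\bP'=\bP$. We have $x_{p_n}\gtrsim t_n$, so $H(\rho,D)$ gives $\log x_{p_n}=\alpha^{-1}\log(c/p_n)+O(r_n)$. Thus
\[
 \log\frac{\widehat x_{p_n}}{x_{p_n}}=\frac1{\widehat\alpha}\log\frac{\widehat c\,e^{-\widehat\alpha L}}{p_n}-\frac1\alpha\log\frac{c\,e^{-\alpha L}}{p_n}+O(r_n).
\]
Apply (\ref{couple}) with $L=l_n-L_0$. By (\ref{omega}), the probability of $\Omega_L^c$ is as small as we wish for $L_0$ fixed and large. \hfill$\square$

\subsection{Proof of Theorem \ref{main} (ii)}

Put $t=et_n$, so that $\Phi_n(t)>1$, and $U=\log(X/t)$. We modify the future of the individuals alive at time $t$, and we modify it most for those who are least likely to be still observed. For a small constant $\epsilon\in(0,1)$, let
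\[
 \psi=\frac{\epsilon}{\Phi_n(t)}\min\Big(1,\frac{t^\theta W_t}n\Big).
\]
This variable is $\cF_t$-measurable, and
\begin{equation}\label{psi}
 0\leq\psi\leq\epsilon,\qquad\frac{\psi}{W_t}\leq\frac{\epsilon\,t^\theta}n,\qquad\bE[\psi\,\bI_{\cA_t}]=\epsilon\,t^{-\theta}.
\end{equation}
Assumption (A3) is an inequality between two finite measures on the product of $\cF_t$ with the Borel sets. Their Radon--Nikodym derivative provides a random variable $\omega\in[0,1]$ such that
\begin{equation}\label{RN}
 \bE[\omega\,Vg(U)\bI_{\cA_t}]=\frac1{D_0}\bE[V\bI_{\cA_t}]\int_1^\infty g(u)e^{-\alpha u}du
\end{equation}
for all $V$ and $g$ as in (A3).

\emph{The alternative.} Put $\eta=\epsilon t^{-\rho}/(cD_0)$ and $\Theta(u)=(e^{\eta(u-1)}-1)/\eta$, and define
\[
 \chi(u)=\big((\alpha-\eta)\Theta(u)-1\big)\bI_{u>1}.
\]
For $n$ large, $\eta\leq\alpha/4$. Then $\chi\geq-1$ and $\int\chi^2(u)e^{-\alpha u}du\lesssim1$. Since $\Theta'=1+\eta\Theta$,
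\begin{equation}\label{chi}
 \int_u^\infty\chi(y)e^{-\alpha y}dy=e^{-\alpha u}\Theta(u)\qquad(u\geq1),
\end{equation}
which vanishes at $u=1$. Set
\[
 \mathcal L=1+\psi\,\omega\,\chi(U)\,\bI_{\cA_t}\ \geq\ 1-\epsilon .
\]
By (\ref{RN}) and (\ref{chi}), $\bE[\mathcal L\mid\cF_t]=1$. So $d\bP'=\mathcal L\,d\bP$ defines a law of the path which coincides with $\bP$ on $\cF_t$.

\emph{Its tail.} By (\ref{psi})--(\ref{chi}) and the choice of $\eta$,
\[
 \bP'(\cA_x)=\Fk(x)+c\,x^{-\alpha}\Big(\Big(\frac x{et}\Big)^\eta-1\Big)\bI_{x>et}.
\]
Let $\alpha'=\alpha-\eta$ and $c'=c(et)^{-\eta}$; these tend to $\alpha$ and $c$. For $x>et$, the difference $\bP'(\cA_x)-c'x^{-\alpha'}$ equals $\Fk(x)-cx^{-\alpha}$. For $x\leq et$ it has the additional term
\[
 0\leq cx^{-\alpha}\Big(1-\Big(\frac x{et}\Big)^\eta\Big)\leq c\,\eta\,x^{-\alpha}\log\frac{et}x\leq\frac{c\,\eta}\rho\,x^{-\alpha}\Big(\frac{et}x\Big)^\rho=\frac{\epsilon\,e^\rho}{\rho D_0}\,x^{-\alpha-\rho}.
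\]
As $x^{-\alpha}\leq x^{-\alpha'}$, the law $\bP'$ satisfies $H(\rho,D)$ for $\epsilon$ small and $n$ large. Hence $\bP'\in\cN_n$, and $\alpha-\alpha'=\eta\asymp r_n$.

\emph{The observations.} Suppose that we are told $C$ and the path up to $t$ when $C\leq t$, and $C$ and the whole path when $C>t$. The actual observation is a function of this larger one. The law of $C$ on $[1,t]$ given $J$ depends only on $\cF_t$. So the likelihood ratio of the larger observation is $1$ on $\{C\leq t\}$ and $\mathcal L$ on $\{C>t\}$. By (\ref{psi}), (\ref{RN}) and $\omega^2\leq\omega$, the chi-square divergence for one individual is at most
\[
 \bE\Big[\frac{(\mathcal L-1)^2}{W_t}\Big]\lesssim\bE\Big[\frac{\psi^2}{W_t}\bI_{\cA_t}\Big]\leq\frac{\epsilon^2}n .
\]
For $\epsilon$ small, the divergence between the laws of the two samples is thus at most $1$, and their total variation distance is at most $1/2$. The events $\{|T_n-\alpha|<\eta/2\}$ and $\{|T_n-\alpha'|<\eta/2\}$ are disjoint. Therefore
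\[
 \bP(|T_n-\alpha|\geq\eta/2)+\bP'(|T_n-\alpha'|\geq\eta/2)\geq1/2,
\]
which proves (ii). \hfill$\square$

\subsection{Proof of Theorem \ref{perron}}

Assumption (A1) is clear. The vector $(p_j(e^s))_j$ equals $\mu e^{s(A-B)}$, and all its entries are of order $e^{-\tau s}$ by the Perron--Frobenius theorem. This gives (A2). Given $J_t=i$, the sub-density of $\log(X/t)$ on $\{\cause=k\}$ is $\sum_j(e^{uA})_{ij}a_{jk}$, which is $\gtrsim e^{-\alpha u}$ for $u\geq1$. This gives (A3).

Since $\bP(\cause=k\mid J_t=i)$ is a positive constant for each $i$,
\[
 \Phi_n(t)\asymp t^\theta\,\bE[\min(1,W_t/w)\,\bI_{X>t}],\qquad w=nt^{-\theta}.
\]
By (\ref{monoPhi}), any sequence $t\to\infty$ with $\Phi_n(t)\asymp1$ satisfies $t\asymp t_n$. It remains to exhibit one. The derivative of $(\theta+\lambda(q))/q$ is $(I(q)-\theta)/q^2$, which locates the minimum defining $\zeta$.

If $\rho\geq\rho_*$, the minimum is at $q=1$ and $\zeta=2\theta+\lambda(1)$. Take $t=n^{1/\zeta}$. Then $w=t^{\theta+\lambda(1)}\geq t^{\lambda'(1)}$, and
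\[
 \Phi_n(t)\asymp t^{-\lambda(1)}\,\bE[\min(W_t,w)\bI_{X>t}].
\]
By Lemma \ref{local} (i), this is bounded above. It is also bounded below, because the event $\{W_t\leq t^{\lambda'(1)}\}$ carries asymptotically one half of $\bE[W_t\bI_{X>t}]$.

If $\rho<\rho_*$, the minimum is at the root $q\in(0,1)$ of $I(q)=\theta$, and $\zeta=\theta+\lambda'(q)=\kappa(q)$. Take $t=n^{1/\zeta}(\log n)^{1/(2q\zeta)}$ and $s=\log t$. Then $\log w=s\lambda'(q)+O(\log s)$. Lemma \ref{local} (ii), applied to $g(x)=\min(1,x)$, gives
\[
 \Phi_n(t)\asymp t^{\theta+\lambda(q)}w^{-q}s^{-1/2}=t^{q\zeta}n^{-q}s^{-1/2}\asymp1 .
\]

Finally, for $0<q\leq1$, strict convexity yields
\[
 \frac{\theta+\lambda(q)}q=\frac\rho q+\frac{\lambda(q)-\lambda(0)}q>\rho+\lambda(0)-\lambda(-1)=\rho+\tau-\alpha .
\]
Hence $\zeta>2\rho+\tau$. \hfill$\square$

\subsection{Proof of Theorem \ref{limits}}

For $l=0,1$, the variable $n\widetilde m(e^lt)$ is a sum of $n$ independent copies of $V_l=\delta\,W_X\,\bI_{\cB_{e^lt}}$. Note that $V_0V_1=0$, and that $t^\alpha m(e^lt)$ has a positive limit. Given $\cF_t$ and $J_t=i$, the law of $(W_X/W_t,X/t,\cause)$ depends only on $i$. The ratio $W_X/W_t$ lies between $1$ and a constant on $\cB_{e^lt}$. By Lemma \ref{weights},
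\begin{equation}\label{plug}
 \bE|\widehat m(e^lt)-\widetilde m(e^lt)|\lesssim t^{-\alpha}(nt^{-\tau})^{-1/2}.
\end{equation}

\emph{Case (a).} By Lemma \ref{local} (i), $t^{-\lambda(1)}\bE V_l^2$ has a positive limit and $\bE V_l^{2+\epsilon}\asymp t^{\lambda(1+\epsilon)}$. Products of the means are negligible against $t^{\lambda(1)}$, since $\lambda(1)\geq-\alpha$. The Lyapunov ratio is of order
\[
 n^{-\epsilon/2}\,t^{\lambda(1+\epsilon)-(1+\epsilon/2)\lambda(1)} .
\]
The exponent of $t$ is $\epsilon\kappa(1)/2+O(\epsilon^2)$, so the ratio tends to $0$ for $\epsilon$ small. The two relative errors $\widetilde m(e^lt)/m(e^lt)-1$ are therefore asymptotically normal and independent, on the scale $(nt^{-2\alpha-\lambda(1)})^{-1/2}$.

This scale tends to $0$, because $\kappa(1)-2\alpha-\lambda(1)=2\rho_*>0$. It dominates $(nt^{-\tau})^{-1/2}$, because $\lambda(1)+\lambda(-1)>2\lambda(0)$. Relation (\ref{plug}) and the delta method give (a).

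\emph{Cases (b) and (c).} Put $s=\log t$ and $b=t^{\lambda'(q)}s^{-1/(2+2q)}$, so that $nb^{-1-q}t^{\lambda(q)}s^{-1/2}=1$. Let $f$ be continuous on $[0,\infty)$, with $|f(x)|\lesssim x^{1+q}\min(x^\epsilon,x^{-\epsilon})$ for some $\epsilon>0$. Write $g(x)=f(x)/x$ and
\[
 g_{i,l}(x)=\bE\big[g(xW_X/W_t)\,\bI_{\cB_{e^lt}}\mid J_t=i\big],
\]
which does not depend on $t$. Conditioning on $J$, then on $\cF_t$, and applying Lemma \ref{local} (ii), we get
\begin{equation}\label{levy}
 n\,\bE f(V_l/b)=\frac nb\sum_{i\in E}\bE[g_{i,l}(W_t/b)\bI_{J_t=i}]\longrightarrow K_l\int_0^\infty f(x)\,x^{-2-q}dx .
\end{equation}
The constant $K_l>0$ does not depend on $f$, since
\[
 \int_0^\infty g_{i,l}(x)x^{-1-q}dx=\bE\big[(W_X/W_t)^q\,\bI_{\cB_{e^lt}}\mid J_t=i\big]\int_0^\infty g(x)x^{-1-q}dx .
\]
As $V_0V_1=0$, we have $e^{\mathrm i(z_0V_0+z_1V_1)}-1=\sum_l(e^{\mathrm iz_lV_l}-1)$. So (\ref{levy}) also determines joint limits, and their two components are independent.

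For $0<q<1$, take $f(x)=e^{\mathrm izx}-1-\mathrm izx$. The variables $n(\widetilde m(e^lt)-m(e^lt))/b$ converge jointly to independent centred stable variables of index $1+q$. The relative errors have the scale
\[
 bt^\alpha/n=t^{\alpha-I(q)}s^{-1/(2+2q)}\longrightarrow0 .
\]
Up to a power of $s$, the square of this scale times $nt^{-\tau}$ is $t$ to the power
\[
 (1-q)\lambda'(q)+\lambda(q)+2\alpha-\tau .
\]
This exponent has derivative $(1-q)\lambda''(q)>0$, and at $q=0$ it equals $\lambda'(0)-\lambda(0)+\lambda(-1)>0$. So the error (\ref{plug}) is negligible, and the delta method gives (b).

For $-1<q<0$, take $f(x)=e^{\mathrm izx}-1$. The variables $n\widetilde m(e^lt)/b$ converge jointly to independent positive stable variables $S_l$ of index $1+q$. To pass to the estimated weights, apply (\ref{levy}) to $f(x)=\min(1,x/y)$ for a fixed $y>0$. It shows that
\[
 \limsup n\,\bP(V_l>yb)\lesssim y^{-1-q}\qquad\mbox{and}\qquad n\,\bE[V_l\bI_{V_l\leq yb}]=O(b).
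\]
By the first relation, no copy of $V_l$ exceeds $yb$, except on an event of small probability when $y$ is large. By the second and Lemma \ref{weights}, the copies below $yb$ contribute $O(b\,(nt^{-\tau})^{-1/2})$ in expectation to $n|\widehat m(e^lt)-\widetilde m(e^lt)|$. This is $o(b)$ because $\kappa(q)>\tau$. Hence the $n\widehat m(e^lt)/b$ have the same joint limit, and (c) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{markov}}

\emph{Part (i).} Let $\pi(s)$ be the row vector $(\bP(J_{e^s}=i))_{i\in E}$, whose entries are positive, and let $a^{(k)}=(a_{ik})_{i\in E}$. Then $\pi'(s)=\pi(s)A(s)$, where $A(s)$ is the sub-generator on the logarithmic scale. With $\varepsilon(s)=De^{-\rho s}$ and $\bar a=2\max_i|a_{ii}|$, condition (\ref{intens}) gives, entrywise,
\[
 (1-\varepsilon(s))A-\bar a\,\varepsilon(s)\,\mathrm{Id}\ \leq\ A(s)\ \leq\ (1+\varepsilon(s))A+\bar a\,\varepsilon(s)\,\mathrm{Id}.
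\]
Fix $s_0$ with $\varepsilon(s_0)<1$. For $s\geq s_0$ these three matrices have nonnegative off-diagonal entries, so the corresponding solutions are ordered. Writing $\Delta(s)=\int_{s_0}^s\varepsilon$, we obtain
\begin{equation}\label{compare}
 e^{-\bar a\Delta(s)}\pi(s_0)e^{(s-s_0-\Delta(s))A}\ \leq\ \pi(s)\ \leq\ e^{\bar a\Delta(s)}\pi(s_0)e^{(s-s_0+\Delta(s))A}.
\end{equation}

The function $\pi(s_0)e^{sA}a^{(k)}$ is an exponential polynomial, and $-\alpha$ is the only eigenvalue of $A$ with real part $\geq-\alpha$. Since every state leads to $k$, the vector $e^Aa^{(k)}$ is positive. It therefore dominates a multiple of a nonnegative eigenvector for $-\alpha$, and the function is $\gtrsim e^{-\alpha s}$ for $s\geq1$. It is thus equivalent to a positive multiple of $s^\nu e^{-\alpha s}$. The integer $\nu$ does not depend on $s_0$, as any two positive vectors are comparable.

By (\ref{compare}), the upper and lower limits of $s^{-\nu}e^{\alpha s}\pi(s)a^{(k)}$ are positive and finite, and their ratio is at most $e^{2\bar a\Delta(\infty)}$. Letting $s_0\to\infty$ shows that they coincide. The sub-density of $\log X$ on $\{\cause=k\}$ is equivalent to $\pi(s)a^{(k)}$, and (i) follows by integration.

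\emph{Part (ii).} For $u$ large, the probability of absorption in $[u,eu]$ from any state is bounded below. Hence $\bE[\log(X/u)\mid Z\geq u,J_{u-}=i]$ is bounded. The contribution $T$ of one individual to $T_i$ therefore satisfies
\[
 \bE T^2\leq2\,\bE\int_{t_{n,i}}^\infty\bI_{Z\geq u,\,J_{u-}=i}\,\log(X/u)\,\frac{du}u\lesssim\bE T .
\]
It follows that $T_i/v_{n,i}\to1$ in probability.

The observed transitions from $i$ to $j$ have intensity $Y_ih_{ij}$, so
\[
 N_{ij}=a_{ij}T_i\big(1+O(t_{n,i}^{-\rho})\big)+M_{ij},
\]
where the $M_{ij}$ are the terminal values of orthogonal square integrable martingales. After division by $\sqrt{v_{n,i}}$, their jumps tend uniformly to $0$ and their terminal predictable variations tend in probability to $a_{ij}$. By the martingale central limit theorem (Andersen et al.\ 1993, Theorem II.5.1), these two properties imply joint convergence to independent $N(0,a_{ij})$ variables. In particular
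\begin{equation}\label{entries}
 \widehat a_{ij}-a_{ij}=M_{ij}/T_i+O(t_{n,i}^{-\rho})=O_\bP\big(v_{n,i}^{-1/2}+t_{n,i}^{-\rho}\big).
\end{equation}

Almost surely $\widehat a_{ij}=0$ when $a_{ij}=0$. So $-\widehat\alpha^M$ is the largest of the Perron roots of the estimated diagonal blocks. With probability tending to $1$, the maximum is attained at a critical class. The Perron root of an irreducible block is simple, hence a smooth function of the entries. With a single critical class, this gives
\[
 \widehat\alpha^M-\alpha=-\sum_{i\in S}\ell_i\sum_{j\neq i}(\widehat a_{ij}-a_{ij})(g_j-g_i)+O_\bP\big(\max_{i\in S}v_{n,i}^{-1}\big).
\]
For each $i\in S$ we have $\sum_{j\neq i}a_{ij}(g_j-g_i)=-\alpha g_i\neq0$. Hence $s_n^2\asymp\max_{i\in S}v_{n,i}^{-1}$, and (ii) follows.

\emph{Part (iii).} The function $t\mapsto\int_t^\infty p_i(u)\,du/u$ is positive, continuous and decreasing. So the thresholds exist for $n$ large and tend to infinity. The upper bound follows from (\ref{entries}) and the smoothness of the Perron root of each critical block.

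For the lower bound, take a critical state $i$ with $t_{n,i}^{-\rho}=r_n^M$, and let $\eta=\epsilon_0r_n^M$ for a small constant $\epsilon_0$. Define $\bP_n'$ by multiplying all the intensities out of $i$ by $1-\eta$ after time $t_{n,i}$. The new limits are $a_{ij}'=(1-\eta)a_{ij}$. Condition (\ref{intens}) is unaffected for $t>t_{n,i}$. For $t\leq t_{n,i}$,
\[
 |t\,h_{ij}(t)-a'_{ij}|\leq(D+\epsilon_0)a_{ij}t^{-\rho}\leq2Da'_{ij}t^{-\rho}.
\]
If $\ell$ and $g$ are the normalized Perron vectors of the class of $i$, the Perron root of this class increases by $\eta\,\alpha\,\ell_ig_i+O(\eta^2)$. Hence $\alpha-\alpha(\bP'_n)\gtrsim\eta$.

The Kullback--Leibler divergence between the laws of the two observed samples equals
\[
 \big(-\log(1-\eta)-\eta\big)\,\bE\sum_{j\neq i}N_{ij}\ \lesssim\ \eta^2v_{n,i}=\epsilon_0^2 .
\]
For $\epsilon_0$ small, their total variation distance is at most $1/2$ by Pinsker's inequality. We conclude as in Section 5.2. \hfill$\square$

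\section{Appendix}

\begin{lem}\label{weights}
Suppose that (A2) holds up to time $t$. On the event $\{\delta_i=1,\ X_i\leq t\}$,
\[
 \bE\Big[\,\Big|\frac{\widehat W_i}{W_{i,X_i}}-1\Big|\ \Big|\ J_i,\delta_i\Big]\leq\frac{4D_0}{\sqrt{n\bar H(t)}} .
\]
\end{lem}

\noindent\emph{Proof.} Condition on the path $J_i$ and on $\delta_i=1$, and include the paths of all the other individuals in the initial $\sigma$-field. Put $\Gamma(u)=\log W_{i,u}$. For $u\leq X_i$, let $R_u$ be the number of other individuals at risk in the state $J_{i,u-}$, and let $N$ count the censorings among them. The compensator of $N$ is $\int R\,d\Gamma$. The ratio in the statement is the value at $X_i$ of
\[
 Q_u=\exp\Big(\int_1^u\log(1+1/R)\,dN-\Gamma(u)\Big).
\]
This process is bounded and satisfies $dQ=Q_-(R^{-1}dN-d\Gamma)$. Its drift is $-Q_-\bI_{R=0}\,d\Gamma$, so it is a supermartingale and $\bE Q_{X_i}\leq1$. Consequently
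\[
 \bE|Q_{X_i}-1|\leq2\,\bE(1-Q_{X_i})_+\leq2\min\big(1,\bE|\log Q_{X_i}|\big).
\]
Now, with $\log(1+1/R)$ read as $0$ when $R=0$,
\[
 \log Q_{X_i}=\int_1^{X_i}\log(1+1/R)\,(dN-R\,d\Gamma)+\int_1^{X_i}\big(R\log(1+1/R)-1\big)\,d\Gamma .
\]
The inequalities $x/(1+x)\leq\log(1+x)\leq x/\sqrt{1+x}$ show that $R\log^2(1+1/R)$ and $|R\log(1+1/R)-1|$ are both at most $1/(R+1)$. Therefore $\bE|\log Q_{X_i}|\leq\sqrt v+v$, where $v=\bE\int_1^{X_i}d\Gamma/(R+1)$. It follows that $\bE|Q_{X_i}-1|\leq4\sqrt v$.

When $J_{i,u-}=j$, the variable $R_u$ is binomial with parameters $n-1$ and $p_j(u)$, so $\bE[1/(R_u+1)]\leq1/(np_j(u))$. The measure $\sum_jp_j\,d\Lambda_j$ is the law of $Z$ on $\{\delta=0\}$. By (A2),
\[
 v\leq\frac1n\sum_j\int_1^t\frac{d\Lambda_j}{p_j}\leq\frac{D_0^2}n\int_1^t\frac{\bP(Z\in du)}{\bP(Z\geq u)^2}\leq\frac{D_0^2}{n\bar H(t)} .
\]
This proves the lemma. \hfill$\square$

\medskip

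The second lemma is a local limit theorem of a classical kind. We include a proof, which uses the smoothing argument of Stone (1965) and Breiman (1968, Chapter 10).

\begin{lem}\label{local}
Assume (P). Let $q\in\mathbb R$ and $i\in E$, and let $s=\log t\to\infty$. Then $\lambda''(q)>0$, and there is a constant $c_i(q)>0$ such that:
\begin{itemize}
\item[(i)] $\bE[W_t^q\,\bI_{J_t=i}]\sim c_i(q)\,t^{\lambda(q)}$. Under the probability proportional to $W_t^q\,\bI_{J_t=i}\,d\bP$, the variable $(\log W_t-s\lambda'(q))/\sqrt s$ converges in law to $N(0,\lambda''(q))$.
\item[(ii)] If $\log b=s\lambda'(q)+o(\sqrt s)$, and $g$ is continuous on $(0,\infty)$ with $|g(x)|\lesssim x^q\min(x^\epsilon,x^{-\epsilon})$ for some $\epsilon>0$, then
\[
 \sqrt s\;b^q\,t^{-\lambda(q)}\,\bE[g(W_t/b)\,\bI_{J_t=i}]\longrightarrow\frac{c_i(q)}{\sqrt{2\pi\lambda''(q)}}\int_0^\infty g(x)\,x^{-1-q}dx .
\]
\end{itemize}
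\end{lem}

\noindent\emph{Proof.} For complex $z$, the Feynman--Kac formula gives $\bE[W_t^z\bI_{J_t=i}]=(\mu e^{s(A+zB)})_i$. The Perron root is simple and strictly dominant in real part. Hence, uniformly for $z$ near $q$ and for some $\epsilon'>0$,
\begin{equation}\label{spectral}
 \bE[W_t^z\,\bI_{J_t=i}]=c_i(z)e^{s\lambda(z)}+O\big(e^{s(\lambda(q)-\epsilon')}\big),
\end{equation}
where $c_i$ and $\lambda$ are analytic and $c_i(q)>0$.

Conjugate $A+qB-\lambda(q)\mathrm{Id}$ by the diagonal matrix of its right Perron vector. This leaves $B$ unchanged and produces an irreducible conservative generator $G$, with stationary law $\varpi$. Let $f$ solve $Gf=\lambda'(q)\mathbf 1-\beta$. Second order perturbation of the eigenvalue gives
\[
 \lambda''(q)=-2\sum_j\varpi_jf_j(Gf)_j=\sum_{j\neq j'}\varpi_jG_{jj'}(f_{j'}-f_j)^2 .
\]
Since $\beta$ is not constant, neither is $f$, and $\lambda''(q)>0$. Taking $z=q$ and $z=q+\mathrm iv/\sqrt s$ in (\ref{spectral}) proves (i).

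Next we show that, for real $v\neq0$, every eigenvalue of $G+\mathrm ivB$ has negative real part. Suppose that $(G+\mathrm ivB)y=zy$ with $y\neq0$ and $\mathrm{Re}\,z\geq0$. Normalize $y$ so that $y_j=1=\max_{j'}|y_{j'}|$ for some $j$. The real part of row $j$ reads $\sum_{j'\neq j}G_{jj'}(\mathrm{Re}\,y_{j'}-1)=\mathrm{Re}\,z\geq0$. So $y_{j'}=1$ whenever $G_{jj'}>0$, and $y=\mathbf 1$ by irreducibility. Then $\mathrm iv\beta_j=z$ for all $j$, a contradiction. It follows that $t^{-\lambda(q)}\bE[W_t^{q+\mathrm iv}\bI_{J_t=i}]$ decays exponentially in $s$, uniformly for $v$ in compact subsets of $\mathbb R\setminus\{0\}$.

Define a measure $\Pi_s$ on $\mathbb R$ by
\[
 \Pi_s(\varphi)=\sqrt s\;t^{-\lambda(q)}\,\bE\big[W_t^q\,\varphi(\log(W_t/b))\,\bI_{J_t=i}\big].
\]
Let $\varphi$ be continuous and integrable, with a compactly supported Fourier transform $\widehat\varphi$. By Fourier inversion,
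\[
 \Pi_s(\varphi)=\frac{\sqrt s}{2\pi}\int\widehat\varphi(v)\,b^{-\mathrm iv}\,t^{-\lambda(q)}\,\bE[W_t^{q+\mathrm iv}\bI_{J_t=i}]\,dv .
\]
Only a small neighbourhood of $v=0$ contributes to the limit. There $\mathrm{Re}\,\lambda(q+\mathrm iv)\leq\lambda(q)-\lambda''(q)v^2/4$. Using (\ref{spectral}), the change of variable $v\mapsto v/\sqrt s$ and dominated convergence, we get
\begin{equation}\label{llt}
 \Pi_s(\varphi)\longrightarrow\frac{c_i(q)}{\sqrt{2\pi\lambda''(q)}}\int\varphi(y)\,dy .
\end{equation}

This applies to $\varphi(y)=e^{\mathrm izy}\varphi_0(y)$ for every real $z$, where
\[
 \varphi_0(y)=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y+\pi/2)^2}\ \gtrsim\ \frac1{1+y^2}.
\]
By L\'evy's continuity theorem, the finite measures $\varphi_0\,d\Pi_s$ converge weakly. So (\ref{llt}) holds whenever $\varphi/\varphi_0$ is bounded and continuous. The choice $\varphi(y)=e^{-qy}g(e^y)$ gives (ii). \hfill$\square$

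\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albrecher, H. and Bladt, M. (2019). Inhomogeneous phase-type distributions and heavy tails. \emph{J. Appl. Probab.} 56.

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202. arXiv:1804.06583.

Ben Arous, G., Bogachev, L.V. and Molchanov, S.A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132.

Bladt, M. and Henningsen, T. (2026). Censored heteroscedastic extremes. arXiv:2608.09736.

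Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30.

Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25. arXiv:1309.2585.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.

Datta, S. and Satten, G.A. (2002). Estimation of integrated transition hazards and stage occupation probabilities for non-Markov systems under dependent censoring. \emph{Biometrics} 58.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.

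Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} 21.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. \emph{Advances in Neural Information Processing Systems} 31.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Robins, J.M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}. Birkh\"auser.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36.

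Stupfler, G. (2016). Estimating the conditional extreme-value index under random right-censoring. \emph{J. Multivariate Anal.} 144.

Stupfler, G. (2019). On the study of extremes with dependent random right-censoring. \emph{Extremes} 22.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17.

Worms, J. and Worms, R. (2018). Extreme value statistics for censored data with heavy tails under competing risks. \emph{Metrika} 81. arXiv:1701.05458.

\endgroup

\end{document}
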